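\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\TC}{TC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rs}{R_{\mathrm{sum}}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\title{Quantum-to-Classical Multiple Descriptions of Gaussian States:\\ An Uncertainty-Principle Threshold for Gaussian Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple description coding of a faithful multimode Gaussian quantum state. One collective measurement produces $L$ classical messages. Each message alone must meet a covariance distortion constraint, and all of them together must meet a strictly stronger one. These constraints determine the covariance of the auxiliary noise in Ozarow's classical converse. We prove that the Gaussian El Gamal--Cover sum rate is optimal if and only if this covariance satisfies the Heisenberg uncertainty relation. When it does, we obtain the minimum sum rate for every $L$ and the whole rate region for $L=2$.

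When the auxiliary covariance is positive semidefinite but violates the uncertainty relation, Gaussian test channels are bounded away from the optimum. This remains true if they use squeezing, common and refinement layers, and any number of source copies. For a classical source with the same covariance they are optimal. The improvement comes from a common bit that is weakly correlated with a polynomial of high degree in the measurement outcomes. We do not determine the optimum beyond the threshold, but for two descriptions of a thermal mode we locate it within an explicit gap of at most half a nat.
\end{abstract}

\section{Introduction}

\subsection{Overview of Related Works}
In quantum-to-classical (QC) source coding, an encoder measures many copies of a state and sends a classical message, from which a decoder forms an approximation of the source. Datta, Hsieh, Wilde and Winter \cite{DHWW} found the rate-distortion function in finite dimensions, using measurement compression \cite{Winter}. Garmaroudi, Pradhan and Chen \cite{GPC} added an output constraint and treated continuous-variable systems. For Gaussian states and quadratic distortion they proved that Gaussian observables are optimal. They also found that the smallest transportation cost is reached at a finite rate, because of the uncertainty principle. Network versions of QC coding have been studied in finite dimensions \cite{AHP,SAP}.

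It is natural to ask whether Gaussian optimality survives in a network, and whether the uncertainty principle then does more than limit the smallest distortion. The multiple description problem is a basic test. In its classical form, El Gamal and Cover \cite{EGC} gave an inner bound, and Ozarow \cite{Oz} proved that it is tight for a Gaussian source with two descriptions. Wang and Viswanath \cite{WV} found the sum rate for vector Gaussian sources with $L$ descriptions and individual and central constraints. Chen \cite{Chen} found the corresponding region for scalar sources. Zhang and Berger \cite{ZB} showed that a layer common to the descriptions can help for a binary source; see \cite{VKG} for general $L$. In the Gaussian problems just mentioned, Gaussian test channels always suffice.

Gaussian optimizers are also known for several central bosonic problems. Examples are the accessible information of gauge-invariant Gaussian ensembles \cite{Hol20}, the entropy photon-number inequality \cite{EPnI}, and the entanglement cost and classical capacity of Gaussian states and channels \cite{GA}. We know of no earlier treatment of multiple descriptions of a Gaussian quantum state.

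\subsection{Contributions}
Theorem \ref{th:main} gives a necessary and sufficient condition for the Gaussian El Gamal--Cover sum rate to be optimal among all codes. It covers any faithful Gaussian state, any number of descriptions, and any strictly nested covariance constraints. The condition is that Ozarow's auxiliary variable, a noisy version of the source, can be produced by a physical measurement. Theorem \ref{th:gauss} concerns the case in which this variable exists classically but cannot be measured. There, Gaussian test channels miss the optimum by an amount that does not vanish with the number of copies. Thus the Gaussian optimality theorem of \cite{GPC} fails for two descriptions of a single thermal mode.

The converse combines Ozarow's argument with quantum data processing. The coding theorem uses the mean-zero decomposition of \cite{CGB,CW}. The main new step is the necessity of the uncertainty relation. It uses Hermite perturbations, a method due to Abbe and Zheng \cite{AZ} in classical Gaussian networks. For a source with covariance $\Sigma$ and symplectic form $\Delta$, we show that the cost of a complex perturbation of high degree is governed by $\Sigma+\frac{\ii}{2}\Delta$. For a classical source it is governed by $\Sigma$.

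\subsection{Notation}
Logarithms are natural. An $s$-mode system has quadratures $r=(r_1,\dots,r_{2s})$ with $[r_j,r_k]=\ii\Delta_{jk}$. We write $\Sp$ for the trace of a matrix, $\Tr$ for the trace of an operator, and $x\cdot y=\sum_jx_jy_j$ without conjugation.

A real symmetric matrix $C$ is \emph{admissible} if it obeys the uncertainty relation $C+\frac{\ii}{2}\Delta\ge0$. Then $\rho_{x,C}$ is the Gaussian state with mean $x$ and covariance $C$, and $H_G(C)$ is its von Neumann entropy. We put $h_G(C)=\frac12\log\det(2\pi eC)$ and $g(x)=(x+1)\log(x+1)-x\log x$. Standard facts on Gaussian states and observables can be found in \cite{Hol}.

Relative entropy is denoted by $\mathsf D(\cdot\|\cdot)$. For $Y=(Y_1,\dots,Y_L)$, the total correlation is
\[
\TC(Y|U)=\sum_{i=2}^L I(Y_i;Y_1\cdots Y_{i-1}|U).
\]
Sums over descriptions run from $1$ to $L$ unless stated otherwise.

\section{Multiple Descriptions of a Gaussian Quantum Source}

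\subsection{System Model and Problem Formulation}
The source is an $s$-mode state $\rho=\rho_{0,\Sigma}$, and $Q$ denotes its reference system. There are $L\ge2$ descriptions and real symmetric distortion matrices $D_0,\dots,D_L$. Throughout the paper we assume
\begin{equation}\label{eq:assume}
G:=\Sigma+\tfrac{\ii}{2}\Delta>0,\qquad D_0\text{ is admissible},\qquad D_0<D_i<\Sigma\quad(1\le i\le L).
\end{equation}
The first condition says that $\rho$ is faithful.

\begin{definition}[Coding scheme]
A code of length $n$ consists of a POVM $\{\Upsilon_w\}$ on $n$ source copies, with outcome $w=(w_1,\dots,w_L)$ in a finite set $\mathcal W_1\times\dots\times\mathcal W_L$, and of $L+1$ decoders. Decoder $i\ge1$ computes $z_i\in(\mathbb R^{2s})^n$ from $w_i$. The central decoder computes $z_0$ from $w$. As in \cite{GPC}, the post-measurement reference (PMR) states $\rho_w$ are defined by
\[
P(w)\rho_w=\sqrt{\rho^{\otimes n}}\,\Upsilon_w\sqrt{\rho^{\otimes n}}.
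\]
The error covariance of decoder $i$ is
\[
(E_i)_{jk}=\frac1n\sum_{t=1}^n\sum_wP(w)\,\mathrm{Re}\Tr\big[\rho_w\,(r^{(t)}-z_{i,t})_j\,(r^{(t)}-z_{i,t})_k\big],
\]
where $r^{(t)}$ is the quadrature vector of copy $t$.
\end{definition}

The scalar distortion used in \cite{GPC} is $\frac1{2s}\Sp E_i$.

\begin{definition}[Achievable rates]
A tuple $(R_1,\dots,R_L)$ is achievable if, for every $\epsilon>0$, there is a code of some length $n$ with $\log|\mathcal W_i|\le n(R_i+\epsilon)$ for $i\ge1$ and $E_i\le D_i+\epsilon I$ for $i\ge0$. The smallest achievable value of $\sum_iR_i$ is $\Rs$.
\end{definition}

\begin{remark}\label{rem:cr}
Common randomness does not enlarge the achievable region. By Carath\'eodory's theorem, the average error covariances of a random code are those of a mixture of deterministic codes whose number does not depend on $n$. The encoder can select one of them and append its index to every description. The region is convex, since codes can be concatenated.
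\end{remark}

We compare arbitrary codes with the following class. Its rate expression is the QC form of the expressions in \cite{EGC,ZB,VKG}.

\begin{definition}[Gaussian test channel]\label{def:gauss}
A Gaussian test channel on $k$ copies consists of jointly Gaussian vectors $U,Y_0,Y_1,\dots,Y_L$ and Gaussian PMR states that average to $\rho^{\otimes k}$. These states have a fixed covariance and a mean that is affine in the vectors. Decoder $i\ge1$ uses $(U,Y_i)$, and the central decoder uses all the vectors. With $Y=(Y_1,\dots,Y_L)$, the sum rate of the test channel is
\begin{equation}\label{eq:ZB}
\frac1k\Big[(L-1)I(Q;U)+I(Q;UY_0Y)+\TC(Y|U)\Big].
\end{equation}
\end{definition}

Here $U$ is a common layer and $Y_0$ is a refinement layer. Squeezing and joint measurements of the $k$ copies are allowed. Time sharing is included by taking products of test channels.

\subsection{Main Results}
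Put $V_i=\Sigma-D_i$ for $0\le i\le L$, so that $0<V_i<V_0<\Sigma$ for $i\ge1$. For real symmetric $K$ with $0\le K<V_0^{-1}$, define
\begin{equation}\label{eq:B}
B(K)=\frac12\log\det(I-KV_0)-\frac12\sum_{i}\log\det(I-KV_i).
\end{equation}
The second term is bounded on this domain. The first tends to $-\infty$ as $V_0^{-1}-K$ becomes singular. Hence $B$ has a maximizer. Let $K_*$ be any maximizer, and set
\begin{equation}\label{eq:RG}
R_G=H_G(\Sigma)-H_G(D_0)+B(K_*).
\end{equation}
We call $R_G$ the Gaussian El Gamal--Cover sum rate.

\begin{theorem}\label{th:main}
Assume \eqref{eq:assume}.
\begin{enumerate}
\item[(a)] If $K_*\le G^{-1}$, then $\Rs=R_G$. If moreover $L=2$, the achievable region is
\[
R_i\ge H_G(\Sigma)-H_G(D_i)\quad(i=1,2),\qquad R_1+R_2\ge R_G.
\]
\item[(b)] If $K_*\not\le G^{-1}$, then $\Rs<R_G$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:gauss}
Assume \eqref{eq:assume} and $K_*\le\Sigma^{-1}$. Then $R_G$ is the smallest sum rate of a Gaussian test channel, on any number of copies, that meets the distortion constraints. Consequently, under this assumption, Gaussian test channels attain or approach $\Rs$ if and only if $K_*\le G^{-1}$.
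\end{theorem}

\begin{remark}\label{rem:theta}
For $K>0$ write $K=(\Sigma+\Theta)^{-1}$. Then $\Theta$ is the covariance of Ozarow's auxiliary noise, and
\[
K\le\Sigma^{-1}\iff\Theta\ge0,\qquad\qquad K\le G^{-1}\iff\Theta\text{ is admissible}.
\]
A singular $K$ corresponds to infinite noise in some directions. In all cases $0\le K\le G^{-1}$ implies $K\le\Sigma^{-1}<V_0^{-1}$. To see this, take the real part of $K^{1/2}GK^{1/2}\le I$.
\end{remark}

\section{Proof of Achievability}\label{sec:ach}

\subsection{A Coding Theorem with a Common Layer}
Part (b) of Theorem \ref{th:main} requires a coding theorem for test channels that need not be Gaussian.

\begin{proposition}\label{prop:code}
Let $U$ and $Y=(Y_1,\dots,Y_L)$ be random vectors with $\TC(Y|U)<\infty$. Let $\{\rho_{u,y}\}$ be a measurable family of states with $\E\rho_{U,Y}=\rho$. Suppose that square-integrable reconstructions $z_i(U,Y_i)$ and $z_0(U,Y)$ have error covariances at most $D_i$ and $D_0$ in this ensemble. Then the rates
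\[
R_i=I(Q;U)+I(Y_i;QY_1\cdots Y_{i-1}|U)
\]
are achievable. Their sum is $(L-1)I(Q;U)+I(Q;UY)+\TC(Y|U)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:code}.
\end{proof}

\subsection{The Gaussian Test Channel}\label{sec:test}
Write $K=K_*$, and define
\[
P_i=(V_i^{-1}-K)^{-1}\quad(0\le i\le L),\qquad \Xi=P_0-\sum_iP_i.
\]
Then $\det(I-KV_i)=1/\det(I+KP_i)$, and the gradient of $B$ at $K$ is $-\Xi/2$. Since $K$ is a maximizer, $\Xi\ge0$ and $\Sp(K\Xi)=0$. It follows that $K\Xi=0$.

We now replace $P_L$ by $P_L+\Xi$, and $V_L$ by $(K+(P_L+\Xi)^{-1})^{-1}$. This does not decrease $V_L$, so it can only strengthen the last distortion constraint. It leaves $\det(I+KP_L)$, and hence the value \eqref{eq:B}, unchanged. For the construction we may therefore assume $P_0=\sum_iP_i$.

Let $Y_c\sim\mathcal N(0,K)$ and $\zeta_i\sim\mathcal N(0,P_i^{-1})$ be independent. Define
\begin{equation}\label{eq:test}
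Y_i=Y_c+\zeta_i,\qquad X=V_0P_0^{-1}\sum_iP_iY_i,\qquad \rho_Y=\rho_{X,D_0}.
\end{equation}
Using $K+P_i^{-1}=V_i^{-1}$ for $0\le i\le L$, we find
\begin{equation}\label{eq:cov}
\E Y_iY_i^T=V_i^{-1},\qquad \E Y_iY_j^T=K\ \ (i\ne j),\qquad \E XY_i^T=I,\qquad \E XX^T=V_0.
\end{equation}
The average of $\rho_Y$ is Gaussian with covariance $D_0+V_0=\Sigma$, so it equals $\rho$. Given $Y_i$, the PMR state has mean $V_iY_i$ and covariance $D_0+V_0-V_i\le D_i$. Thus $z_i=V_iY_i$ and $z_0=X$ meet the constraints.

We have $I(Q;Y)=H_G(\Sigma)-H_G(D_0)$. The $Y_i$ are independent given $Y_c$, so
\[
\TC(Y)=\sum_iI(Y_c;Y_i)-I(Y_c;Y)=\frac12\sum_i\log\det(I+KP_i)-\frac12\log\det(I+KP_0)=B(K).
\]
This Gaussian test channel therefore has sum rate $R_G$. Proposition \ref{prop:code} with constant $U$ gives $\Rs\le R_G$.

For $L=2$ it achieves the point with $R_1=H_G(\Sigma)-H_G(D_1)$ and $R_1+R_2=R_G$. Exchanging the descriptions gives the other corner. By convexity, the region in Theorem \ref{th:main}(a) is achievable.

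\section{Proof of the Converse}\label{sec:conv}
Fix an admissible $\Theta$ and a code with outcome $W$. Measure each of the $n$ reference systems with the Gaussian observable $\rho_{z,\Theta}\,dz/(2\pi)^s$, and call the whole outcome $Z$. This observable preserves first moments and adds $\Theta$ to the covariance of each copy. In particular, $h(Z)=nh_G(\Sigma+\Theta)$. The states below have finite second moments and the densities are bounded, so all entropies are finite.

\begin{lemma}\label{lem:gap}
Let $D+\frac{\ii}{2}\Delta>0$. Let $W'$ be a function of $W$ from which some decoder attains an error covariance $E\le D$. Then
\[
H(Q^n|W')\le nH_G(D),\qquad h(Z|W')\le nh_G(D+\Theta),
\]
and
\[
h(Z|W')-H(Q^n|W')\ge n\big[h_G(D+\Theta)-H_G(D)\big].
\]
\end{lemma}
\begin{proof}
The faithful state $\rho_{0,D}$ satisfies
\[
-\log\rho_{0,D}=H_G(D)+\tfrac12\big(r^TMr-\Sp MD\big)
\]
for a real matrix $M>0$. Put $M'=(D+\Theta)^{-1}$. Data processing for the pair $\rho_{x,D},\rho_{0,D}$ under the observable gives $x^TMx\ge x^TM'x$ for all $x$. Hence $M\ge M'$.

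Compare the PMR state given $W'$ with $\bigotimes_t\rho_{z_t,D}$, where $z$ is the decoder output. Data processing, averaged over $W'$, gives
\[
nH_G(D)-H(Q^n|W')-\tfrac n2\Sp M(D-E)\ \ge\ nh_G(D+\Theta)-h(Z|W')-\tfrac n2\Sp M'(D-E)\ \ge\ 0.
\]
All three claims follow from $M\ge M'\ge0$ and $D\ge E$.
\end{proof}

Since $\TC(W|Z)\ge0$, we have $\TC(W)\ge\sum_iI(W_i;Z)-I(W;Z)$. Also $H(W)\ge I(Q^n;W)$. Therefore
\begin{align*}
\sum_iH(W_i)&=H(W)+\TC(W)\\
&\ge nH_G(\Sigma)+(L-1)h(Z)-\sum_ih(Z|W_i)+\big[h(Z|W)-H(Q^n|W)\big].
\end{align*}
Apply Lemma \ref{lem:gap} with the matrices $D_i+\epsilon I$, and let $\epsilon\to0$. Put $K=(\Sigma+\Theta)^{-1}$, so that $\det(D_i+\Theta)/\det(\Sigma+\Theta)=\det(I-KV_i)$. We obtain
\begin{equation}\label{eq:lower}
\Rs\ge H_G(\Sigma)-H_G(D_0)+B(K).
\end{equation}
By Remark \ref{rem:theta}, this holds whenever $0<K\le G^{-1}$. It extends to singular $K$ by continuity, using convex combinations with $(\Sigma+I/2)^{-1}$.

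If $K_*\le G^{-1}$, taking $K=K_*$ gives $\Rs\ge R_G$. The first claim of Lemma \ref{lem:gap} and $H(W_i)\ge I(Q^n;W_i)$ give
\begin{equation}\label{eq:single}
R_i\ge H_G(\Sigma)-H_G(D_i),
\end{equation}
with no condition on $K_*$. Together with Section \ref{sec:ach}, this proves Theorem \ref{th:main}(a). \qed

\section{Necessity of the Uncertainty Relation}

\subsection{Adding One Common Bit}
We keep the ensemble \eqref{eq:test} and its reconstructions. Let $f(Y)$ be bounded and real, with mean zero. For small $\epsilon>0$, generate $U\in\{-1,1\}$ from $Y$ by
\[
\Pr(U=u\mid Y)=\tfrac12\big(1+u\epsilon f(Y)\big).
\]
The distortions do not change, and $I(Q;UY)=I(Q;Y)$. Moreover,
\[
\TC(Y|U)=\TC(Y)-\sum_iI(U;Y_i)+I(U;Y).
\]
Proposition \ref{prop:code} therefore gives
\begin{equation}\label{eq:bit}
\Rs\le R_G+(L-1)I(Q;U)+I(U;Y)-\sum_iI(U;Y_i).
\end{equation}
The bit is uniform and $f$ is bounded, so
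\[
I(U;Y)=\tfrac{\epsilon^2}2\E f^2+O(\epsilon^4),\qquad I(U;Y_i)=\tfrac{\epsilon^2}2\E\big(\E[f|Y_i]\big)^2+O(\epsilon^4).
\]

To bound the quantum term, write $\rho=\sum_k\lambda_k|k\rangle\langle k|$ in the number basis of its normal modes. Let $\Lambda(a,b)=(a-b)/(\log a-\log b)$, with $\Lambda(a,a)=a$. For a complex square-integrable function $F(Y)$, define
\[
\delta_F=\E[F\rho_Y],\qquad \chi(F)=\sum_{k,l}\frac{|\langle k|\delta_F|l\rangle|^2}{\Lambda(\lambda_k,\lambda_l)}.
\]
This is the Bogoliubov--Kubo--Mori quadratic form. We need the following standard properties.

\begin{lemma}\label{lem:chi}
We have $\chi(F)=\chi(\mathrm{Re}\,F)+\chi(\mathrm{Im}\,F)\le\E|F|^2$. For $f$ as above and $\epsilon\|f\|_\infty<1$,
\[
\mathsf D(\rho\pm\epsilon\delta_f\,\|\,\rho)\le\frac{\epsilon^2\chi(f)}{2(1-\epsilon\|f\|_\infty)}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:lem}.
\end{proof}

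The PMR state given $U=\pm1$ is $\rho\pm\epsilon\delta_f$, so $I(Q;U)$ is the average of these two relative entropies. Thus \eqref{eq:bit} becomes
\begin{equation}\label{eq:second}
\Rs\le R_G-\tfrac{\epsilon^2}2\Psi(f)+O(\epsilon^3),
\end{equation}
where
\[
\Psi(F)=\sum_i\E\big|\E[F|Y_i]\big|^2-\E|F|^2-(L-1)\chi(F).
\]
By Lemma \ref{lem:chi}, $\Psi$ is a continuous quadratic form on $L^2$, and $\Psi(F)=\Psi(\mathrm{Re}\,F)+\Psi(\mathrm{Im}\,F)$. Bounded functions of mean zero are dense among square-integrable functions of mean zero. To prove $\Rs<R_G$, it is therefore enough to find one complex $F\in L^2$ with $\E F=0$ and $\Psi(F)>0$.

\subsection{Proof of Theorem \ref{th:main}(b)}
Suppose $K=K_*\not\le G^{-1}$. Choose $c\in\mathbb C^{2s}$ with
\[
\kappa:=c^\dagger Kc\ >\ \gamma:=c^\dagger G^{-1}c.
\]
For a centered complex Gaussian variable $\xi$, define its Wick powers by
\[
\exp\big(t\xi-\tfrac12t^2\E\xi^2\big)=\sum_{m\ge0}\frac{t^m}{m!}\wick{\xi^m}.
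\]
For jointly Gaussian $\xi,\eta$, this generating function gives $\E\big[\wick{\xi^m}\,\overline{\wick{\eta^m}}\big]=m!\,(\E\xi\bar\eta)^m$. Fix $m\ge1$ and take
\[
F_i=\wick{(c\cdot Y_i)^m},\qquad F=\sum_iF_i.
\]
These functions have mean zero. By \eqref{eq:cov}, $\E F_i\bar F_j=m!\,\kappa^m$ for $i\ne j$.

\paragraph{The classical terms.}
Since $F_i$ is a function of $Y_i$,
\[
\E\big|\E[F|Y_i]\big|^2\ge2\,\mathrm{Re}\,\E F\bar F_i-\E|F_i|^2=\E|F_i|^2+2(L-1)\,m!\,\kappa^m.
\]
Also $\E|F|^2=\sum_i\E|F_i|^2+L(L-1)\,m!\,\kappa^m$. Hence
\begin{equation}\label{eq:gain}
\sum_i\E\big|\E[F|Y_i]\big|^2-\E|F|^2\ge L(L-1)\,m!\,\kappa^m.
\end{equation}

\paragraph{The quantum term.}
The characteristic function of $\rho_Y$ is $\exp(\ii z\cdot X-\frac12z^TD_0z)$. Using $\E XY_i^T=I$ and the generating function, we get
\begin{equation}\label{eq:char}
\Tr\big[\delta_{F_i}e^{\ii z\cdot r}\big]=(\ii z\cdot c)^m\,e^{-z^T\Sigma z/2},\qquad z\in\mathbb R^{2s}.
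\end{equation}
Let $v=G^{-1}c$, and define a polynomial $\Phi_m$ of degree $m$ in the operator $v\cdot r$ by
\[
\exp\big(t\,v\cdot r-\tfrac12t^2v^T\Sigma v\big)=\sum_{m\ge0}\frac{t^m}{m!}\Phi_m.
\]
The ordered second moments of the source are $\Tr[\rho\,r_jr_k]=G_{jk}$. Wick's theorem for Gaussian states therefore gives
\[
\Tr\big[\rho\,e^{\ii z\cdot r}\Phi_m\big]=(\ii z^TGv)^m\,e^{-z^T\Sigma z/2},\qquad \Tr\big[\rho\,\Phi_m^\dagger\Phi_m\big]=m!\,(v^\dagger Gv)^m=m!\,\gamma^m.
\]
The first expression equals \eqref{eq:char}. A trace-class operator is determined by its characteristic function, so $\delta_{F_i}=\Phi_m\rho$ for every $i$. Thus $\delta_F=L\Phi_m\rho$.

Let $\beta$ be the maximum of $\log\frac{\nu+1/2}{\nu-1/2}$ over the symplectic eigenvalues $\nu$ of $\Sigma$. It is finite because $\rho$ is faithful. Each monomial in $\Phi_m$ contains at most $m$ ladder operators. Hence $\langle k|\Phi_m|l\rangle=0$ unless $x=\log(\lambda_k/\lambda_l)$ satisfies $|x|\le m\beta$. In addition,
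\[
\frac{\lambda_l}{\Lambda(\lambda_k,\lambda_l)}=\frac{x}{e^x-1}\le1+|x|.
\]
It follows that
\begin{equation}\label{eq:loss}
\chi(F)=L^2\sum_{k,l}\frac{|\langle k|\Phi_m|l\rangle|^2\lambda_l^2}{\Lambda(\lambda_k,\lambda_l)}\le L^2(1+m\beta)\,m!\,\gamma^m.
\end{equation}

Combining \eqref{eq:gain} and \eqref{eq:loss},
\begin{equation}\label{eq:final}
\Psi(F)\ge L(L-1)\,m!\,\big[\kappa^m-L(1+m\beta)\gamma^m\big].
\end{equation}
Since $\kappa>\gamma$, this is positive for large $m$. By \eqref{eq:second} and the approximation that follows it, $\Rs<R_G$. \qed

\subsection{Proof of Theorem \ref{th:gauss}}
For Gaussian ensembles, the converse can use the Wigner function in place of a measurement. Data processing is then unavailable, and the next lemma takes its place.

\begin{lemma}\label{lem:wigner}
Let $\Theta\ge0$. For an admissible covariance $C$ of $k$ copies, put
\[
\Gamma_k(C)=h_G(C+I_k\otimes\Theta)-H_G(C).
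\]
If the average of the $k$ diagonal blocks of $C$ is at most $D$, then $\Gamma_k(C)\ge k\Gamma_1(D)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:lem}.
\end{proof}

Take a Gaussian test channel on $k$ copies that meets the constraints, and fix $\Theta\ge0$. Draw a point from the Wigner density of its PMR state, add independent noise $\mathcal N(0,I_k\otimes\Theta)$, and call the result $Z$. The Wigner density is linear in the state. Hence, given any subset of the classical vectors, $Z$ is distributed as the Wigner density of the corresponding PMR state, convolved with this noise.

Let $C_U$ be the PMR covariance given $U$, and $C_0$ the PMR covariance given $(U,Y_0,Y)$. Their average diagonal blocks are at most $\Sigma$ and $D_0$, respectively. As in Section \ref{sec:conv},
\[
\TC(Y|U)\ge\sum_iI(Y_i;Z|U)-I(Y_0Y;Z|U).
\]
Thus $k$ times the sum rate \eqref{eq:ZB} is at least
\[
LkH_G(\Sigma)+(L-1)\Gamma_k(C_U)+\Gamma_k(C_0)-\sum_ih(Z|UY_i).
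\]
Apply Lemma \ref{lem:wigner} to both $\Gamma_k$ terms, and use the maximum entropy bound $h(Z|UY_i)\le kh_G(D_i+\Theta)$. The sum rate is then at least
\[
H_G(\Sigma)-H_G(D_0)+B\big((\Sigma+\Theta)^{-1}\big).
\]
By continuity, this bound holds with $B(K)$ for every $0\le K\le\Sigma^{-1}$. Taking $K=K_*$ gives the lower bound $R_G$, which \eqref{eq:test} attains. The last assertion of the theorem now follows from Theorem \ref{th:main}. \qed

\section{Evaluation for the Thermal Source}
Let $s=1$ and $\Sigma=(N+\frac12)I$, so that the source has mean photon number $N$. We use the scalar distortion of \cite{GPC} and require
\[
\tfrac12\Sp E_i\le d_i+\tfrac12\quad(0\le i\le L),\qquad\text{where } 0\le d_0<d_i<N\text{ for } i\ge1.
\]
These constraints give the same rates as the matrix constraints $D_i=(d_i+\frac12)I$. Indeed, rotating the whole code by $\pi/2$ in phase space with probability $1/2$ replaces $E_i$ by $(\frac12\Sp E_i)I$.

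Put $v_i=N-d_i$ and $b(x)=\log(1-xv_0)-\sum_i\log(1-xv_i)$. For $t>0$, consider the condition
\begin{equation}\tag{C$_t$}
\sum_{i}\frac{N-d_i}{d_i+t}\le\frac{N-d_0}{d_0+t}.
\end{equation}

\begin{corollary}\label{cor:thermal}
For this source, $R_G=g(N)-g(d_0)+\max_{0\le x<1/v_0}b(x)$.
\begin{enumerate}
\item[(a)] $\Rs=R_G$ if and only if $(\mathrm C_1)$ holds.
\item[(b)] If $(\mathrm C_{1/2})$ holds and $(\mathrm C_1)$ fails, every Gaussian test channel that meets the constraints has sum rate at least $R_G>\Rs$.
\item[(c)] If $L=2$ and $(\mathrm C_1)$ fails, then
\[
0\le\Rs-\big[2g(N)-g(d_1)-g(d_2)\big]\le\frac1{2(d_0+1)^2}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Here $B(K)$ is the average of $b$ over the two eigenvalues of $K$. Furthermore,
\[
(1-xv_0)\,b'(x)=\sum_iv_i\frac{1-xv_0}{1-xv_i}-v_0
\]
is strictly decreasing in $x$. Hence $K_*=x_*I$, and $x_*\le1/(N+t)$ exactly when $(\mathrm C_t)$ holds. The eigenvalues of $G$ are $N$ and $N+1$. So $K_*\le G^{-1}$ is $(\mathrm C_1)$, and $K_*\le\Sigma^{-1}$ is $(\mathrm C_{1/2})$.

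Part (a) now follows from Theorem \ref{th:main}. For (b), apply Theorem \ref{th:gauss} to the product of the test channel with its rotation by $\pi/2$.

The lower bound in (c) is \eqref{eq:single}. For the upper bound, put $j_i=1/(d_i+1)$ and $j_c=j_1+j_2-j_0$. Failure of $(\mathrm C_1)$ means $j_c>1/(N+1)$. Also $j_c<\min(j_1,j_2)$. Thus $N_c=1/j_c-1$ lies between $\max(d_1,d_2)$ and $N$.

For a thermal source with mean photon number $N_c$, condition $(\mathrm C_1)$ holds with equality. Take its test channel \eqref{eq:test}, and add an independent displacement $U\sim\mathcal N(0,(N-N_c)I)$ as a common layer. Proposition \ref{prop:code} gives the sum rate
\[
2g(N)-g(N_c)-g(d_0)+\log\frac{j_1j_2}{j_0j_c}.
\]
For $j=1/(x+1)$ we have $g(x)=1-\log j-\sum_{m\ge1}\frac{j^m}{m(m+1)}$. The excess over $2g(N)-g(d_1)-g(d_2)$ is therefore
\[
\sum_{m\ge1}\frac{j_0^m+j_c^m-j_1^m-j_2^m}{m(m+1)}\le\sum_{m\ge2}\frac{j_0^m}{m(m+1)}\le\frac{j_0^2}2,
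\]
where the term $m=1$ vanishes by the choice of $j_c$.
\end{proof}

\paragraph{Example.}
Let $L=2$, $d_0=0$ and $d_1=d_2=d\le N/2$. The central decoder then attains the smallest distortion allowed by the uncertainty principle, and
\[
R_G=g(N)+\log\frac{N^2}{4d(N-d)}.
\]
This is the minimum sum rate exactly when $d\ge N/(N+2)$. For
\[
\frac N{2N+2}\le d<\frac N{N+2},
\]
it is the best Gaussian sum rate and is strictly suboptimal. For instance, $N=1$ and $d=1/4$ give $\kappa/\gamma=4/3$ for the best choice of $c$, and $\beta=\log2$. The bound \eqref{eq:final} is then positive at degree $m=10$.

\begin{remark}[Output constraints]
These results also apply to the transport problem of \cite{GPC}. Suppose common randomness is unlimited and decoder $i$ must output an exactly IID $\mathcal N(0,\sigma_i^2I)$ sequence, with $\sigma_i>0$. Then the costs
\[
N+\tfrac12+\sigma_i^2-2\sigma_i\sqrt{N-d_i}
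\]
require the same rates as the distortions $d_i+\frac12$.

To see this, let $\mu_i\in\mathbb R^{2n}$ be the PMR mean given the data of decoder $i$. Its least unconstrained distortion is $N+\frac12-\E\|\mu_i\|^2/(2n)$, and its transport cost is $N+\frac12+\sigma_i^2-\E[z_i\cdot\mu_i]/n$. The Cauchy--Schwarz inequality and Remark \ref{rem:cr} give one direction.

For the other, concatenate many blocks so that $\|\mu_i\|^2/n$ concentrates. Rotate the code by a common Haar-random passive unitary, which preserves the source and makes the direction of $\mu_i$ uniform. The decoder outputs a vector in that direction, with an independent length distributed as the norm of the target Gaussian vector.
\end{remark}

\section{Conclusion}
Under assumption \eqref{eq:assume}, the Gaussian El Gamal--Cover sum rate is optimal for a Gaussian quantum source exactly when Ozarow's auxiliary noise obeys the uncertainty relation. When that noise is classically valid but unphysical, a non-Gaussian common bit improves on every test channel in Definition \ref{def:gauss}.

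Two questions remain open. The first is the value of $\Rs$ beyond the threshold. The second concerns the case $K_*\not\le\Sigma^{-1}$: there we show that $R_G$ is suboptimal, but not whether a Gaussian test channel with a common layer can be optimal.

\appendix

\section{Proof of Proposition \ref{prop:code}}\label{app:code}
Truncating the reconstructions changes their error covariances by an arbitrarily small amount. We may therefore assume that their coordinates are bounded by a constant $a$. All conditional entropies of $Q$ are at most $H_G(\Sigma)<\infty$.

\subsection{Codebook}
Fix $\eta>0$, and put
\[
M_0=\big\lceil e^{n(I(Q;U)+4\eta)}\big\rceil,\qquad M_i=\big\lceil e^{n(I(Y_i;QY_1\cdots Y_{i-1}|U)+4\eta)}\big\rceil.
\]
For a nonempty $S\subseteq\{1,\dots,L\}$, let $\psi(S)=I(Q;Y_S|U)+\TC(Y_S|U)$. The chain rule and data processing give
\begin{equation}\label{eq:sizes}
\prod_{i\in S}M_i\ge e^{n(\psi(S)+4\eta)}.
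\end{equation}

Below, $u$ and $y$ denote sequences of length $n$, and laws and states are the corresponding products. Draw $M_0$ independent words $u(l)$ from the law of $U$. For each $l$ and $i$, independently draw $M_i$ words $y_i(l,k_i)$ from the law of $Y_i$ given $u(l)$.

Let $\ell_S(u,y_S)$ be the density of the conditional joint law of $Y_S$ with respect to the product of its conditional marginals. It exists because the total correlation is finite. Let $\rho_{u,y_S}$ be the conditional average state, and define
\[
A_S(u,y_S)=\ell_S(u,y_S)\,\rho_{u,y_S},\qquad A_\emptyset(u)=\rho_u.
\]
For $w=(l,k_1,\dots,k_L)$, let $T_w$ be $A_{\{1,\dots,L\}}$, evaluated at the corresponding words and divided by $M_0M_1\cdots M_L$. Put $T=\sum_wT_w$. Averaging over codebooks gives $\E T=\rho^{\otimes n}$.

\subsection{Covering}
We show that
\begin{equation}\label{eq:cover}
\E\|T-\rho^{\otimes n}\|_1\to0.
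\end{equation}
Let $\E_i$ denote integration over $y_i$ given $u$, and put $\mathcal P_S=\prod_{i\in S}(1-\E_i)$. Since $\E_iA_S=A_{S\setminus\{i\}}$ for $i\in S$,
\[
A_{\{1,\dots,L\}}=\rho_u+\sum_{S\ne\emptyset}\mathcal P_SA_S.
\]

Fix $S\ne\emptyset$. Let $\Pi_u$ project onto the eigenvalues of $\rho_u$ that are at least $e^{-n(H(Q|U)+\eta)}$. Its rank is at most $e^{n(H(Q|U)+\eta)}$. Let $\tilde\rho_{u,y_S}$ be the part of $\rho_{u,y_S}$ with eigenvalues at most $e^{-n(H(Q|UY_S)-\eta)}$. Define
\[
\tilde A_S=\ell_S\,\mathbf 1\big\{\ell_S\le e^{n(\TC(Y_S|U)+\eta)}\big\}\,\Pi_u\tilde\rho_{u,y_S}\Pi_u.
\]
The factor $\ell_S$ converts the conditional product law into the joint law. Under the joint law, each of the three truncations discards vanishing weight, by the weak law of large numbers. The gentle measurement lemma then gives $\E\|A_S-\tilde A_S\|_1\to0$. By construction,
\[
\E\Tr\tilde A_S^2\le e^{n(\TC(Y_S|U)-H(Q|UY_S)+2\eta)}.
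\]

Given $u$, the operators $\mathcal P_S\tilde A_S$ at different index tuples $(k_i)_{i\in S}$ are orthogonal in the expected Hilbert--Schmidt inner product. Indeed, one of them contains a word that the other does not, and it has mean zero in that word. Also, $\mathcal P_S$ is an orthogonal projection for this inner product, and all these operators are supported in $\Pi_u$.

For such operators, $\|\cdot\|_1\le\sqrt{\Tr\Pi_u}\,\|\cdot\|_2$. The average of $\mathcal P_SA_S$ over the index tuples therefore has expected trace norm at most
\[
2^L\,\E\|A_S-\tilde A_S\|_1+\Big(e^{n(\psi(S)+3\eta)}\Big/\prod_{i\in S}M_i\Big)^{1/2}.
\]
This tends to zero by \eqref{eq:sizes}. The same argument, with one codebook and no conditioning, shows that $M_0^{-1}\sum_l\rho_{u(l)}$ tends to $\rho^{\otimes n}$ in expected trace distance. This proves \eqref{eq:cover}.

\subsection{Measurement and Distortion}
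Put $\Upsilon_w=T^{-1/2}T_wT^{-1/2}$. These operators are bounded because $T_w\le T$. Adding the projector onto $\ker T$ to one of them gives a POVM with $\sqrt T\,\Upsilon_w\sqrt T=T_w$. Description $i$ is $(l,k_i)$, and each decoder applies its reconstruction function letter by letter.

Write $\tau=\rho^{\otimes n}$. The unnormalized PMR states are $T'_w=\sqrt\tau\,\Upsilon_w\sqrt\tau$, and
\[
T'_w-T_w=(\sqrt\tau-\sqrt T)\Upsilon_w\sqrt\tau+\sqrt T\,\Upsilon_w(\sqrt\tau-\sqrt T).
\]
The Cauchy--Schwarz inequality and the bound $\|\sqrt\tau-\sqrt T\|_2^2\le\|\tau-T\|_1$ of \cite{PS} give
\[
\varepsilon_n:=\E\sum_w\|T'_w-T_w\|_1\le\E\Big[\|\tau-T\|_1^{1/2}\big(1+\sqrt{\Tr T}\big)\Big]\le2\big(\E\|\tau-T\|_1\big)^{1/2}\to0.
\]

Averaged over codebooks, the ensemble $\{T_w\}$ has exactly the single-letter error covariances. We compare it with $\{T'_w\}$ by expanding each entry of $E_i$.
\begin{itemize}
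\item The terms quadratic in $r$ agree, because both ensembles average to $\tau$.
\item The terms quadratic in $z_i$ differ by at most $a^2\varepsilon_n$.
\item Each mixed term is the expectation of an observable $O_w=\frac1n\sum_t(z_{i,t})_j\,r_k^{(t)}$. Since $O_w^2\le\frac{a^2}n\sum_t(r_k^{(t)})^2$, its second moment is at most $a^2\Sigma_{kk}$ in both averaged ensembles. Cutting its spectrum at $\pm x$ bounds the difference by $x\varepsilon_n+2a^2\Sigma_{kk}/x$.
\end{itemize}
Letting $n\to\infty$ and then $x\to\infty$ shows that the random code meets the constraints in the limit. Remark \ref{rem:cr} removes the randomness. Since $\eta$ was arbitrary, the proposition follows. \qed

\section{Proofs of the Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:chi}}
The operators $\delta_{\mathrm{Re}F}$ and $\delta_{\mathrm{Im}F}$ are Hermitian, and $\Lambda$ is symmetric. The cross terms in $\chi(F)$ therefore cancel between $(k,l)$ and $(l,k)$.

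Now let $F$ be real, and write $\delta=\delta_F$. The logarithmic mean is at least the harmonic mean, so $\chi(F)\le\sum_{k,l}|\delta_{kl}|^2/\lambda_l$. For every finite matrix $J$, the Cauchy--Schwarz inequality gives
\[
|\Tr J^\dagger\delta|^2=\big|\E[F\Tr J^\dagger\rho_Y]\big|^2\le\E F^2\cdot\Tr\big[\rho J^\dagger J\big].
\]
Take $J_{kl}=\delta_{kl}/\lambda_l$ on increasing finite sets of indices. This gives $\chi(F)\le\E F^2$.

For the last claim, compress $\rho$ and $\delta_f$ to the span of finitely many basis vectors, obtaining $\hat\rho$ and $\hat\delta$. Put $\rho_t=\hat\rho+t\hat\delta$ and
\[
\varphi(t)=\Tr\big[\rho_t(\log\rho_t-\log\hat\rho)-\rho_t+\hat\rho\big].
\]
Then $\varphi(0)=\varphi'(0)=0$. Since $\pm\delta_f\le\|f\|_\infty\rho$, we have $\rho_t\ge(1-\epsilon\|f\|_\infty)\hat\rho$ for $|t|\le\epsilon$. Hence
\[
\varphi''(t)=\int_0^\infty\Tr\big[\hat\delta(\rho_t+x)^{-1}\hat\delta(\rho_t+x)^{-1}\big]\,dx\le\frac{\chi(f)}{1-\epsilon\|f\|_\infty}.
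\]
Integrate twice, and remove the compression by lower semicontinuity of relative entropy. \qed

\subsection{Proof of Lemma \ref{lem:wigner}}
By continuity we may assume that $C$ and $D$ satisfy the uncertainty relation strictly. We also write $\Theta$ and $\Delta$ for their $k$-fold direct sums. Williamson's theorem and the identity $\frac12\int_{-1/2}^{1/2}\log(\nu^2-t^2)\,dt=g(\nu-\frac12)-1$ give the known representation
\[
H_G(C)=ks+\frac12\int_{-1/2}^{1/2}\log\det(C+\ii t\Delta)\,dt.
\]
Up to a constant, therefore,
\[
\Gamma_k(C)=\frac12\int_{-1/2}^{1/2}\big[\log\det(C+\Theta)-\log\det(C+\ii t\Delta)\big]\,dt.
\]

We first show that $\Gamma_k$ is convex. For a real symmetric $J$, put $q(A)=\Sp(A^{-1}JA^{-1}J)$. The second derivative of $\Gamma_k$ in the direction $J$ is
\[
\frac12\int_{-1/2}^{1/2}\big[q(C+\ii t\Delta)-q(C+\Theta)\big]\,dt.
\]
Let $a_j\in(-1,1)$ be the eigenvalues of the Hermitian matrix $\ii tC^{-1/2}\Delta C^{-1/2}$. Let $\hat J_{jl}$ be the entries of $C^{-1/2}JC^{-1/2}$ in its eigenbasis. By the arithmetic--geometric mean inequality,
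\begin{align*}
\frac{q(C+\ii t\Delta)+q(C-\ii t\Delta)}2&=\sum_{j,l}\frac{|\hat J_{jl}|^2}2\Big[\frac1{(1+a_j)(1+a_l)}+\frac1{(1-a_j)(1-a_l)}\Big]\\
&\ge\sum_{j,l}|\hat J_{jl}|^2=q(C)\ge q(C+\Theta).
\end{align*}
This proves convexity.

The gradient of $\Gamma_k$ at $I_k\otimes D$ is $I_k\otimes A$, where
\[
A=\frac12\int_{-1/2}^{1/2}\big[(D+\Theta)^{-1}-(D+\ii t\Delta)^{-1}\big]\,dt.
\]
Operator convexity of the inverse gives
\[
\tfrac12\big[(D+\ii t\Delta)^{-1}+(D-\ii t\Delta)^{-1}\big]\ge D^{-1}\ge(D+\Theta)^{-1},
\]
so $A\le0$. If $\bar C\le D$ is the average diagonal block of $C$, the tangent bound yields
\[
\Gamma_k(C)\ge k\Gamma_1(D)+k\Sp A(\bar C-D)\ge k\Gamma_1(D).
\]
This proves the lemma. \qed

\end{document}
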